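\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1.3in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\obj}{\Phi_{\mathrm{obj}}}

\title[Stopping the WL Test Early for Linear Programs]{On Stopping the Weisfeiler--Lehman Test Early\\ for Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph neural networks (GNNs) can represent linear programs (LPs) because a feasible point stays feasible when it is averaged over the stable color classes of the Weisfeiler--Lehman test. Stabilization may take linearly many rounds. We ask what remains of this fact when the test is stopped after $L$ rounds, and we answer up to an absolute constant. Given $m$ constraints, $n$ variables, coefficients in $[-1,1]$ and a feasible point of unit $\ell_1$-norm, a suitable average has the same objective value and violates no constraint by more than $O(\log m\log n/L^2)$. With a slight correction of the logarithms, this is sharp for every $L<\min\{m,n\}$. The same rate governs how well GNNs with $L$ layers predict feasibility, optimal values and solutions. In particular, for $1/n\le\epsilon\le\epsilon_0$, the optimal depth for solving $n\times n$ zero-sum games to accuracy $\epsilon$ is $\Theta(\log n/\sqrt\epsilon)$. Unrolled first-order methods use order $1/\epsilon$ layers, and methods that perform one matrix--vector product per step need $\widetilde\Omega(\epsilon^{-2/3})$ steps.
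\end{abstract}

\maketitle

\section{Introduction}

Graph neural networks (GNNs) are widely used to predict properties of optimization problems. For linear programming (LP), their theoretical justification is due to Chen, Liu, Wang, Lu and Yin \cite{CLWLY}. They proved that GNNs can approximate the feasibility, the optimal value and an optimal solution of
\begin{equation}\label{LP}
\min_{x\in\bR^n}\ c^\top x,\quad\text{s.t.}\ \ Ax\circ b,\ \ l\le x\le u,
\end{equation}
where $A\in\bR^{m\times n}$, $\circ\in\{\le,=,\ge\}^m$, and the bounds $l,u$ may have infinite entries.

\medskip\paragraph{\textbf{Averaging over colors}} Their proof rests on one observation, which also underlies the dimension reduction of Grohe, Kersting, Mladenov and Selman \cite{GKMS}. Run the Weisfeiler--Lehman (WL) test on the constraint--variable graph until the coloring is stable. Then replace each coordinate of a feasible point by its mean over its color class. The new point is feasible and has the same objective value.

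Stabilization can take linearly many rounds, already on a path, whereas a GNN with $L$ layers sees only $L$ rounds. We therefore ask:
\begin{equation}\label{Q0}\tag{Q0}
\textit{How much feasibility is lost by averaging over colors that are not yet stable?}
\end{equation}
It is not obvious that the loss is small. One more round can split a class into parts whose coefficients differ by a constant.

\medskip\paragraph{\textbf{Depth of GNNs}} The approximation theorems of \cite{CLWLY} hold on finite datasets, or outside a set of small Lebesgue measure. Almost every LP has pairwise distinct vertex features, so the exceptional set may contain all LPs on which the WL test has any work to do. We seek guarantees that hold for every instance:
\begin{equation}\label{Q1}\tag{Q1}
\textit{What is the smallest worst-case error of a GNN with $L$ layers on LP?}
\end{equation}

\medskip\paragraph{\textbf{Related works and contributions}} Grohe et al.\ \cite{GKMS} asked for approximate versions of color refinement that solve LPs approximately. Kayali and Suciu \cite{KaSu} bound the error of colorings that are \emph{assumed} to be nearly stable, and Zhu and Chen \cite{ZC} extend the exact reduction to other convex problems. We know of no bound in terms of the number of rounds alone.

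The known depth bounds come from simulating algorithms: interior-point methods in \cite{QCM}, a method for packing and covering LPs in \cite{LDY}, and the primal--dual hybrid gradient method, with $O(1/\epsilon)$ layers, in \cite{PDHG}. The natural benchmark is the number of matrix--vector products. For zero-sum games, the classical bound is $O(\sqrt{\log m\log n}/\epsilon)$ \cite{Nem04,Nes05}. Karmarkar, O'Carroll and Sidford \cite{KOS} reduced it to $\widetilde O(\epsilon^{-2/3})$. This is optimal up to logarithms by Kornowski and Shamir \cite{KS}; see \cite{WF} for randomized methods and \cite{DK} for relative error. Unrolling such a method, one product per layer, therefore cannot beat the exponent $2/3$. The lower bounds for message passing in \cite{KMW,Loukas} exploit distance or limited bandwidth, and do not apply to wide networks on complete bipartite graphs. Our contributions are as follows.
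\begin{itemize}[leftmargin=*]
\item (Early stopping). For every LP, the loss in \eqref{Q0} is $O(\log m\log n/L^2)$ after normalization. This is the \emph{square} of the classical first-order rate.
\item (Representation power). GNNs with $L$ layers and polynomial width attain this error uniformly on compact sets. The exponent of $1/\epsilon$ in the depth thus drops to $1/2$.
\item (Lower bounds). We determine the rate up to a constant, logarithms included, for all $L<\min\{m,n\}$. For $L\le\min\{m,n\}^{1/5}$, the lower bound also holds for networks with nonlinear edge messages and global pooling in every layer.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:sketch} explains the ideas and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $C$ is an absolute constant that may change from line to line. We write $\Delta_n$ for the probability simplex and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$.

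\subsection{LPs and games}
We always assume $l\le u$. As in \cite{CLWLY}, the LPs of size $m\times n$ form a finite disjoint union of Euclidean spaces, one for each choice of $\circ$ and of the infinite bounds. The optimal value is denoted by $\obj$. The vector $\viol(x)\in\bR^m$ has entries $(Ax-b)_i^+$, $|(Ax-b)_i|$ or $(b-Ax)_i^+$, according as $\circ_i$ is $\le$, $=$ or $\ge$. If $y$ is an optimal vector of Lagrange multipliers for $Ax\circ b$, then duality gives
\begin{equation}\label{eq:dual}
c^\top x\ge\obj-\|y\|_1\|\viol(x)\|_\infty\qquad\text{whenever }l\le x\le u.
\end{equation}

A \emph{game} is a matrix $G\in[-1,1]^{m\times n}$, with value $\val(G)=\min_{x\in\Delta_n}\max_i(Gx)_i$. We identify it with the LP
\begin{equation}\label{eq:game}
\min\ -\one^\top x,\quad\text{s.t.}\ \ \tfrac13(G+2\one\one^\top)x\le\one,\ \ x\ge0.
\end{equation}
Here $\obj=-3/(2+\val(G))\in[-3,-1]$, and optimal primal and dual solutions have $\ell_1$-norm at most $3$.

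\subsection{The WL test and GNNs}
We use the WL test of \cite{CLWLY} without hash collisions. In round $0$, constraint $i$ has color $(b_i,\circ_i)$ and variable $j$ has color $(c_j,l_j,u_j)$. The color of constraint $i$ in round $k+1$ consists of its color in round $k$ and the function
\[
\chi\longmapsto\sum_{j\text{ has color $\chi$ in round }k}A_{ij}.
\]
Variables are updated symmetrically. Two LPs are \emph{$L$-indistinguishable} if they have the same multisets of constraint colors and of variable colors in round $L$.

Let $P_k$ and $Q_k$ be the orthogonal projections that average over the round-$k$ classes of variables and of constraints, respectively. If $J$ is a round-$k$ class of variables, then $A\one_J$ is constant on the classes of round $k+1$, and likewise for $A^\top$. Hence
\begin{equation}\label{eq:shift}
Q_{k'}AP_k=AP_k,\qquad Q_kAP_{k'}=Q_kA\qquad(k'>k).
\end{equation}

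The GNNs are also those of \cite{CLWLY}. They embed the round-$0$ colors as states $h_i^{0,V},h_j^{0,W}\in\bR^{d_0}$ and compute, for $k=1,\dots,L$,
\begin{align*}
h_i^{k,V}&=g_k^V\Big(h_i^{k-1,V},\sum_jA_{ij}f_k^W(h_j^{k-1,W})\Big),\\
h_j^{k,W}&=g_k^W\Big(h_j^{k-1,W},\sum_iA_{ij}f_k^V(h_i^{k-1,V})\Big),
\end{align*}
where $f_k^V,f_k^W,g_k^V,g_k^W$ take values in $\bR^{d_k}$. A scalar output is a function of $\sum_ih_i^{L,V}$ and $\sum_jh_j^{L,W}$. A vector output applies one function to these sums and $h_j^{L,W}$, for each $j$. All these maps may be arbitrary continuous functions. The \emph{depth} is $L$ and the \emph{width} is $\max_kd_k$. By induction, the state of a vertex in layer $k$ is a function of its color in round $k$.

\subsection{The rate}
The answers to \eqref{Q0} and \eqref{Q1} are expressed through
\[
\lambda(n,L)=\min\Big\{1,\frac{\log(e+n/L)}{L}\Big\},\qquad
\rho(m,n,L)=\lambda(m,L)\,\lambda(n,L).
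\]
For $m,n\ge2$ we have $\rho(m,n,L)\le C\log m\log n/L^2$. The two sides have the same order when $\log(mn)\le L\le\sqrt{\min\{m,n\}}$.

\section{Main Results}\label{sec:main}

The first theorem answers \eqref{Q0}. It assumes nothing about sparsity, signs or conditioning.

\begin{theorem}\label{thm:avg}
Let $x$ be feasible for \eqref{LP} and let $L\ge1$. There is a convex combination $\hat x$ of $P_0x,\dots,P_{L-1}x$ such that
\[
\|\viol(\hat x)\|_\infty\le C\,\|A\|_{\max}\|x\|_1\,\rho(m,n,L).
\]
The point $\hat x$ is constant on the classes of round $L-1$. It satisfies $c^\top\hat x=c^\top x$, $l\le\hat x\le u$, and $\|\hat x\|_p\le\|x\|_p$ for all $p\ge1$.
\end{theorem}

Two LPs that the WL test never separates have the same optimal value \cite[Theorem~4.1]{CLWLY}. The next corollary is the version for finitely many rounds.

\begin{corollary}\label{cor:sep}
Let two $L$-indistinguishable LPs have $\|A\|_{\max}\le1$, optimal solutions of $\ell_1$-norm at most $R$, and optimal multipliers of $\ell_1$-norm at most $S$. Then their optimal values differ by at most $CRS\,\rho(m,n,L)$.
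\end{corollary}

The color classes depend discontinuously on the data. Nevertheless, a single continuous network attains these bounds on all instances of a compact set.

\begin{theorem}\label{thm:gnn}
Let $X$ be a compact set of $m\times n$ LPs with $\|A\|_{\max}\le1$. Let $R,S,\eta>0$ and $L\ge1$, and put $\delta=CR\,\rho(m,n,L)$. Each of the following is achieved by a GNN of depth $L$ and width $O(mn)$.
\begin{itemize}[leftmargin=8mm]
\item[(i)] The output exceeds $1/2$ on every LP in $X$ that has a feasible point with $\|x\|_1\le R$. Whenever it exceeds $1/2$ on an LP in $X$, some $x$ satisfies $l\le x\le u$, $\|x\|_1<2R$ and $\|\viol(x)\|_\infty<\delta$.
\item[(ii)] Suppose that every LP in $X$ has an optimal solution with $\|x\|_1\le R$. On all of $X$, the output $\hat x$ satisfies
\[
l\le\hat x\le u,\qquad\|\viol(\hat x)\|_\infty\le\delta,\qquad c^\top\hat x\le\obj+\eta.
\]
\item[(iii)] Suppose in addition that every LP in $X$ has optimal multipliers with $\|y\|_1\le S$. On all of $X$, the output is within $S\delta$ of $\obj$.
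\end{itemize}
\end{theorem}

These rates cannot be improved, whatever the width.

\begin{theorem}\label{thm:lower}
Let $1\le L<\min\{m,n\}$ and $\gamma=\rho(m,n,L)/180$. The pairs below have size $m\times n$, and the two LPs in each pair have the same round-$L$ colors, vertex by vertex.
\begin{itemize}[leftmargin=8mm]
\item[(i)] There are systems $Ax=b$ and $A'x=b$, with coefficients in $[-1,1]$, such that the first has a solution with $\|x\|_1=1$, while $\|A'x-b\|_\infty\ge\gamma$ for all $x$. Moreover, $\|A\hat x-b\|_\infty\ge\gamma$ for every $\hat x$ that is constant on the classes of round $L-1$.
\item[(ii)] There are two games whose values differ by at least $\gamma$. Every scalar GNN of depth $L$ misses $\obj$ by at least $\gamma/6$ on one of them. Every GNN of depth $L$ with output $\hat x\ge0$ has $\max\{\|\viol(\hat x)\|_\infty,\,c^\top\hat x-\obj\}\ge\gamma/12$ on one of them.
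\item[(iii)] If $\min\{m,n\}\ge\max\{C,L^5\}$, there are two games with entries in $\{0,1\}$ whose values differ by at least $\gamma/C$. They produce identical states for $L$ layers even if each update is an arbitrary function of the state of the vertex, the multiset of pairs (edge weight, neighbor's state), and the multisets of all constraint and variable states.
\end{itemize}
\end{theorem}

For games, the answer to \eqref{Q1} takes a particularly simple form.

\begin{corollary}\label{cor:game}
For $1\le L<\min\{m,n\}$, with $F$ ranging over GNNs of depth $L$,
\[
\frac{\rho(m,n,L)}{360}\le\inf_F\sup_{G\in[-1,1]^{m\times n}}|F(G)-\val(G)|\le C\rho(m,n,L).
\]
If $m=n$ and $1/n\le\epsilon\le1/400$, the least depth that achieves error $\epsilon$ is $\Theta(\log n/\sqrt\epsilon)$.
\end{corollary}

\begin{remark}\rm
Width is essential for this depth. A GNN of depth $L$ and width $d$ is a deterministic algorithm that accesses $G$ through at most $Ld$ products with each of $G$ and $G^\top$. For $m=n=\lceil\epsilon^{-2}\rceil$, such an algorithm needs $\widetilde\Omega(\epsilon^{-2/3})$ products to find an $\epsilon$-optimal strategy \cite{KS}. Theorem~\ref{thm:gnn}(ii) yields such a strategy, after normalization, at depth $\widetilde O(\epsilon^{-1/2})$. Any network that does so must therefore have width $\widetilde\Omega(\epsilon^{-1/6})$.
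\end{remark}

The last theorem shows that the acceleration comes from the $\ell_1$ geometry. For $p,q\in\{1,2\}$, let $q^*$ be the exponent dual to $q$, and put
\[
\|A\|_{p,q}=\max_{\|x\|_p,\|y\|_q\le1}y^\top Ax,\qquad\lambda_1(n,L)=\lambda(n,L),\qquad\lambda_2(n,L)=L^{-1/2}.
\]

\begin{theorem}\label{thm:norms}
For each $p,q\in\{1,2\}$, Theorem~\ref{thm:avg} holds with the estimate
\[
\|\viol(\hat x)\|_{q^*}\le C\,\|A\|_{p,q}\|x\|_p\,\lambda_q(m,L)\lambda_p(n,L).
\]
If $L<\min\{m,n\}$, there are an LP with $A\ne0$ and a feasible $x\ne0$ for which every $\hat x$ constant on the classes of round $L-1$ satisfies the reverse inequality with constant $1/180$.
\end{theorem}

Under the spectral norm, the rate is thus the familiar $1/L$. For rows of unit Euclidean length, as in linear classification, it is $\lambda(m,L)/\sqrt L$.

\section{Sketch of Proof}\label{sec:sketch}

\paragraph{\textbf{Early stopping}} For a stable coloring, the averaging argument amounts to the identity $AP=QA$. Before stabilization the identity has a defect, which is a \emph{product} of two increments.

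\begin{lemma}\label{lem:id}
For $t\ge1$,
\[
AP_{2t}=Q_{2t-1}A+(Q_{2t+1}-Q_{2t-1})\,A\,(P_{2t}-P_{2t-2}).
\]
\end{lemma}

Apply this to a feasible $x$. The first term satisfies the constraints; call the second term $r_t$. We look for a mixture of $r_1,\dots,r_T$ that is small. By the minimax theorem,
\begin{equation}\label{eq:minimax}
\min_{\pi\in\Delta_T}\Big\|\sum_t\pi_tr_t\Big\|_{q^*}=\max_{\|y\|_q\le1}\min_t\,y^\top r_t\le\|A\|_{p,q}\max_{\|y\|_q\le1}\min_t\,\alpha_t\beta_t,
\end{equation}
where $\alpha_t=\|(Q_{2t+1}-Q_{2t-1})y\|_q$ and $\beta_t=\|(P_{2t}-P_{2t-2})x\|_p$. So it suffices to find, for each $y$, one time at which both increments are small.

Take $p=q=1$. When the class of $j$ shrinks from size $s$ to size $s'$, the average of the unit vector $e_j$ moves by $2(1-s'/s)\le2\log(s/s')$ in $\ell_1$. These logarithms telescope, so
\[
\sum_t\alpha_t\le2\log m,\qquad\sum_t\beta_t\le2\|x\|_1\log n.
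\]
The Cauchy--Schwarz inequality now gives
\[
\min_t\alpha_t\beta_t\le\Big(\frac1T\sum_t\sqrt{\alpha_t\beta_t}\Big)^2\le\frac{4\|x\|_1\log m\log n}{T^2}.
\]
This already proves the $1/L^2$ rate. The entropy arguments used for first-order methods control only the sum of the \emph{squared} increments, which would give the square root of this bound. To obtain the sharp logarithms, we discard some steps.

\begin{lemma}\label{lem:inc}
Let $\Pi_0,\dots,\Pi_T$ be the averaging projections of successively finer partitions of $[n]$. Let $x\in\bR^n$ and $p\in\{1,2\}$. All but at most $T/3$ indices $t\in[T]$ satisfy
\[
\|(\Pi_t-\Pi_{t-1})x\|_p\le C\lambda_p(n,T)\|x\|_p.
\]
\end{lemma}

\paragraph{\textbf{Representation power}} By compactness, finitely many rules that read the colors of round $L-1$ provide a good candidate for every instance. Round $L$ reveals the violations of all candidates, and the output layer mixes the best ones. Convexity makes this continuous selection possible.

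\medskip\paragraph{\textbf{Lower bounds}} Consider the matrices
\[
A^0=\begin{pmatrix}3&3&-2&0\\3&3&-2&0\\1&1&2&0\\1&1&2&0\end{pmatrix},\qquad
A^1=\begin{pmatrix}3&3&-2&0\\3&3&-2&0\\1&1&3&-1\\1&1&1&1\end{pmatrix}.
\]
Their values are $0$ and $1$, as the last row and column show. Yet their colors agree for three rounds. Round $1$ splits the columns into two pairs, round $2$ does the same to the rows, and round $3$ separates the last two columns.

In general we use nested sets of rows and columns that the test uncovers one at a time. To fit $L$ nested sets into $[n]$, each step removes a fraction of order $\lambda(n,L)$. Hiding such thin layers requires entries of order $1/\rho(m,n,L)$, while the two values differ by at least $1$. Rescaling gives the lower bound.

\section{Conclusions}\label{sec:concl}

The WL test nearly preserves an LP long before it stabilizes, and its worst-case loss $\rho(m,n,L)$ is also the best error that $L$ layers of message passing can guarantee. Like those of \cite{CLWLY}, our results concern expressive power: the learnable maps are arbitrary continuous functions, and we make no claim about their evaluation cost or about training. It remains open how small the width can be at the optimal depth.

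\appendix

\section{Averaging over Unstable Colors}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
By \eqref{eq:shift}, both $Q_{2t+1}AP_{2t-2}$ and $Q_{2t-1}AP_{2t-2}$ equal $AP_{2t-2}$. The product in the lemma is therefore $Q_{2t+1}AP_{2t}-Q_{2t-1}AP_{2t}$. By \eqref{eq:shift} again, this is $AP_{2t}-Q_{2t-1}A$.
\end{proof}

The next proof combines Hopcroft's smaller-half count \cite{Hop} with an entropy estimate, stopped as in the Calder\'on--Zygmund decomposition.

\begin{proof}[Proof of Lemma~\ref{lem:inc}]
For $p=2$, the increments are orthogonal and their squared norms sum to at most $\|x\|_2^2$. Hence at most $T/3$ of them have norm greater than $\sqrt{3/T}\,\|x\|_2$.

Let $p=1$ and $\tau=T/12$. Fewer than $n$ steps change the partition, so we may assume $\tau\le n$. First suppose that $x\ge0$ and $\|x\|_1=1$. Write $x^t=\Pi_tx$ and $x(B)=\sum_{j\in B}x_j$. Any two classes of the $T+1$ partitions are nested or disjoint.

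\emph{Discarded steps.} Call step $t$ \emph{large} if it splits some class into parts of which at least two have more than $n/\tau$ elements. Under inclusion, the classes with more than $n/\tau$ elements form a forest with fewer than $\tau$ leaves. Each large step produces its own branching node, so there are fewer than $\tau$ large steps.

Call step $t$ \emph{dense} if some $j$ has $x_j^t\ne x_j^{t-1}$ and $\max\{x_j^t,x_j^{t-1}\}>1/\tau$. Consider the maximal classes $M$ with $x(M)/|M|>1/\tau$. They are disjoint, and their total size is less than $\tau$. In a dense step, the class of $j$ is split and its new class lies in some such $M$. So the step either creates $M$ or splits a subset of $M$. This happens at most $|M|$ times for each $M$, so there are fewer than $\tau$ dense steps.

\emph{A potential.} Let $h(v)=v\log v$ on $[0,1/\tau]$, and extend $h$ along its tangent line beyond $1/\tau$. Then $h$ is convex and $h(v)\le(1-\log\tau)v$. By Jensen's inequality, $\Psi_t=\sum_jh(x_j^t)$ is nondecreasing and $\Psi_0\ge nh(1/n)=-\log n$. Consequently,
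\begin{equation}\label{eq:pot}
\Psi_T-\Psi_0\le1+\log(n/\tau).
\end{equation}

\emph{The remaining steps.} Fix a step $t$ that is neither large nor dense. For a class $D$ at time $t$, contained in the class $B$ at time $t-1$, put
\[
\mu_D=x(D),\qquad\nu_D=\frac{|D|}{|B|}x(B),\qquad\kappa_D=\mu_D\log\frac{\mu_D}{\nu_D}-\mu_D+\nu_D\ge0,
\]
with $\kappa_D=0$ if $\nu_D=0$. If any coordinate in $B$ changes, then all old and new values on $B$ are at most $1/\tau$. Hence $\Psi_t-\Psi_{t-1}=\sum_D\kappa_D$. The inequality $\mu\log(\mu/\zeta)-\mu+\zeta\ge0$, applied with $\zeta=\nu_D/2$, gives $\nu_D\le2\kappa_D+(2\log2)\mu_D$. It follows that
\[
|\mu_D-\nu_D|\le\mu_D+2\kappa_D.
\]
In each $B$ choose one part of largest cardinality, and call the other parts \emph{small}. The numbers $\mu_D-\nu_D$ sum to zero within each $B$, so
\[
\|x^t-x^{t-1}\|_1=\sum_D|\mu_D-\nu_D|\le2\sum_{D\text{ small}}|\mu_D-\nu_D|\le2\sum_{D\text{ small}}x(D)+4(\Psi_t-\Psi_{t-1}).
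\]
A small part has at most half the size of $B$. It also has at most $n/\tau$ elements, since the step is not large. Thus each $j$ lies in a small part in at most $1+\log_2(n/\tau)$ of the remaining steps. With \eqref{eq:pot}, the norms of the increments in these steps sum to at most $7(1+\log(n/\tau))$.

For general $x$, apply this to the positive and negative parts. The large steps are the same for both, so at most $3\tau$ steps are discarded. Among the other steps, at most $\tau$ have an increment of norm greater than $7(1+\log(n/\tau))\|x\|_1/\tau$. Finally, $4\tau=T/3$, and every increment has norm at most $2\|x\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg} and of the upper bound in Theorem~\ref{thm:norms}]
The vectors $c,l,u$ are constant on every class of variables, and averaging does not increase any $\ell_p$-norm. So every convex combination of $P_0x,\dots,P_{L-1}x$ has all the stated properties except possibly the bound on the violation.

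If $L\le2$, then $\lambda_p,\lambda_q\ge1/2$. In this case $\hat x=P_0x$ works, because $\|A(\hat x-x)\|_{q^*}\le2\|A\|_{p,q}\|x\|_p$.

Otherwise let $T=\lfloor(L-1)/2\rfloor\ge L/4$. Take $\hat x=\sum_{t=1}^T\pi_tP_{2t}x$, where $\pi$ attains the minimum in \eqref{eq:minimax}. By Lemma~\ref{lem:id},
\[
A\hat x=z+\sum_t\pi_tr_t,\qquad z=\sum_t\pi_tQ_{2t-1}Ax.
\]
Since $(b_i,\circ_i)$ is constant on every class of constraints, $z\circ b$. Thus $\|\viol(\hat x)\|_{q^*}$ is at most the left side of \eqref{eq:minimax}.

Fix $y$ with $\|y\|_q\le1$. Apply Lemma~\ref{lem:inc} to $y$ with $Q_1,Q_3,\dots,Q_{2T+1}$, and to $x$ with $P_0,P_2,\dots,P_{2T}$. At most $2T/3$ indices are excluded, so some $t$ satisfies
\[
\alpha_t\beta_t\le C\lambda_q(m,T)\lambda_p(n,T)\|x\|_p.
\]
Replacing $T$ by $L$ costs a constant factor. Theorem~\ref{thm:avg} is the case $p=q=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
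Relabel the second LP, with matrix $A'$, so that the round-$L$ colors agree vertex by vertex. Then all earlier colors agree as well, and $A\one_J=A'\one_J$ for each class $J$ of round $L-1$. Apply Theorem~\ref{thm:avg} to an optimal solution of the first LP of norm at most $R$. The resulting $\hat x$ has the same objective value and violation in both LPs. By \eqref{eq:dual}, the second optimal value exceeds the first by at most $CRS\rho(m,n,L)$. Now exchange the two LPs.
\end{proof}

\section{Representation at a Fixed Depth}

The following lemma is a form of the universal approximation theorems of \cite{CLWLY} that keeps track of depth and width. Its proof uses the technique of moments and generic projections from \cite{DG,Amir}.

\begin{lemma}\label{lem:rep}
Let $X$ be a compact set of $m\times n$ LPs. There are $L$ layers of width $O(mn)$ with the following properties.
\begin{itemize}[leftmargin=8mm]
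\item[(a)] For $k\le L$, two vertices on the same side, possibly in different LPs, have equal states in layer $k$ if and only if they have equal colors in round $k$.
\item[(b)] Let $F:X\to\bR$ be continuous and depend only on the two multisets of round-$L$ colors. Then some output layer computes $F$ on $X$. The same holds for a continuous $F:X\to\bR^n$ if $F_j$ is a fixed function of these multisets and the round-$L$ color of $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Each Euclidean component of the space of LPs has dimension at most $D=mn+m+3n$. Put $d=2D+1$. We use the following fact. If $\omega$ is a polynomial map from a pair of components to $\bR^N$, then almost every $M\in\bR^{d\times N}$ satisfies
\[
M\omega(z,z')=0\ \Longrightarrow\ \omega(z,z')=0\qquad\text{for all }z,z'.
\]
Indeed, the triples $(z,z',M)$ with $\omega\ne0$ and $M\omega=0$ form a smooth manifold of dimension at most $2D+dN-d<dN$. Its projection to the space of matrices is a null set. We can treat finitely many maps $\omega$ at once. So, whenever vertices carry vectors that are polynomial in the data on each component, some linear map to $\bR^d$ is injective on all the vectors that occur.

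Embed the round-$0$ colors injectively in $\bR^d$, affinely on each component. Suppose that the states in layer $k-1$ are polynomial on each component and determine the colors. Let $\Gamma(h)$ list all monomials in $h\in\bR^d$ of degree at most $2(m+n)$. By polynomial interpolation, the images under $\Gamma$ of at most $2(m+n)$ distinct points are linearly independent. Thus $\sum_jA_{ij}\Gamma(h_j^{k-1,W})$ determines the total weight that row $i$ puts on each state, and hence on each color.

Take $f_k^W=M\Gamma$, with $M$ injective on all these sums. Take for $g_k^V:\bR^{2d}\to\bR^d$ a linear map that is injective on all its possible arguments. Treat the other side symmetrically. This proves (a) by induction. In layer $L$, append $M'\Gamma(h)$ to each state $h$, with $M'$ injective on the sums of $\Gamma$ over one side, and pad $f_L^V,f_L^W$ with zeros. The two sums given to the output layer then determine the multisets of colors.

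For (b), the map from $X$ to these two sums is continuous on a compact set, so it is a quotient map onto its image. The function $F$ is constant on its fibers and therefore factors continuously through it. Tietze's extension theorem provides the output layer. For vector outputs, apply the same argument to $X\times[n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gnn}]
Let the constant in $\delta$ be three times that in Theorem~\ref{thm:avg}, and use the layers of Lemma~\ref{lem:rep}.

Suppose that $z\in X$ has a feasible point of $\ell_1$-norm at most $R$, and let $\hat x_z$ be the average given by Theorem~\ref{thm:avg}. By Lemma~\ref{lem:rep}(a), there is a continuous function $\theta_z$ with $\theta_z(h_j^{L-1,W}(z))=(\hat x_z)_j$ for all $j$. For any $z'\in X$, let $\xi^z(z')_j$ be $\theta_z(h_j^{L-1,W}(z'))$ clipped to the interval $[l_j,u_j]$ of $z'$. Then $\xi^z$ is continuous and $\xi^z(z)=\hat x_z$.

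The coordinate $\xi_j^z$ is a function of the round-$(L-1)$ color of $j$. Hence $(A\xi^z)_i$ is a function of the round-$L$ color of $i$. It follows that $c^\top\xi^z$, $\|\xi^z\|_1$ and $\|\viol(\xi^z)\|_\infty$ are continuous on $X$ and depend only on the multisets of round-$L$ colors.

(i) The LPs in $X$ that have a feasible point of norm at most $R$ form a compact set. If it is empty, take $F=0$. Otherwise it is covered by finitely many of the open sets on which $\|\viol(\xi^z)\|_\infty<\delta$ and $\|\xi^z\|_1<2R$. Call the corresponding candidates $\xi^1,\dots,\xi^N$, and apply Lemma~\ref{lem:rep}(b) to
\[
F=\tfrac12+\max_k\min\big\{\delta-\|\viol(\xi^k)\|_\infty,\ 2R-\|\xi^k\|_1\big\}.
\]

(ii) Construct each $\hat x_z$ from an optimal solution of norm at most $R$. The function $\obj$ is bounded on $X$. It is also lower semicontinuous: along a convergent sequence of LPs, the bounded optimal solutions accumulate at feasible points of the limit. Thus the conditions
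\[
\|\viol(\xi^z)\|_\infty<\delta/2,\qquad c^\top\xi^z<\obj+\eta/2
\]
define an open neighborhood of $z$. Choose a finite subcover, with candidates $\xi^1,\dots,\xi^N$. Let $B$ bound $|\obj|$ and all $|c^\top\xi^k|$ on $X$. Put $\Lambda=2(2B+\eta)/\delta$ and
\[
E(x)=c^\top x+\Lambda\big(\|\viol(x)\|_\infty-\delta/2\big)^+ .
\]
Define $\hat x=\sum_kw_k\xi^k$, where the weights sum to $1$ and $w_k$ is proportional to
\[
\big(\min_{k'}E(\xi^{k'})+\eta/2-E(\xi^k)\big)^+ .
\]
The weights are continuous on $X$, so Lemma~\ref{lem:rep}(b) applies to $\hat x$. Clearly $l\le\hat x\le u$. Since $E$ is convex,
\[
E(\hat x)\le\min_kE(\xi^k)+\eta/2\le\obj+\eta.
\]
This gives $c^\top\hat x\le\obj+\eta$ and $\|\viol(\hat x)\|_\infty\le\delta/2+(2B+\eta)/\Lambda=\delta$.

(iii) Take $\eta=S\delta$ in (ii), and apply Lemma~\ref{lem:rep}(b) to $F=c^\top\hat x$. The inequality $F\ge\obj-S\delta$ follows from \eqref{eq:dual}.
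\end{proof}

\section{Proof of the Lower Bounds}

Bidiagonal chains are the classical source of oracle lower bounds \cite{Nem92}, and \cite{KS} builds one for games from Gaussian vectors. The WL test would separate the coordinates of such vectors at once. We build the chain from Haar vectors of slowly shrinking sets instead.

\begin{lemma}\label{lem:sizes}
If $1\le L<n$, there are integers $n\ge n_0>n_1>\dots>n_L=1$ such that every ratio $n_t/(n_{t-1}-n_t)$ is an integer not exceeding $6/\lambda(n,L)$.
\end{lemma}

\begin{proof}
For an integer $a\ge1$, let $n_L,\dots,n_0$ be the first $L+1$ terms of
\[
1,2,\dots,2a,\quad2a+2,\dots,4a,\quad4a+4,\dots,8a,\quad\dots
\]
Each ratio is an integer less than $2a$. The term in position $ka$ is $2^{k-1}a$, so $n_0\le a2^{L/a}$.

If $n\ge2L$, take $a=\lceil L/\log_2(n/L)\rceil\le L$. Then $n_0\le n$. Also $a\le3/\lambda(n,L)$, because $\log(e+v)\le2\log_2v$ for $v\ge2$. If $n<2L$, take $a=L$. Then $n_0=L+1\le n$ and $a\le2/\lambda(n,L)$.
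\end{proof}

\paragraph{\textbf{The construction}} Fix $p,q\in\{1,2\}$ and $1\le L<\min\{m,n\}$. Let $J_0=[n]$ and $J_t=[n_t]$ for $1\le t\le L$. Define
\[
\psi_0=\one,\qquad\psi_t=\one_{J_t}-\frac{|J_t|}{|J_{t-1}\setminus J_t|}\one_{J_{t-1}\setminus J_t}.
\]
These vectors are orthogonal. The space $W_k=\operatorname{span}(\psi_0,\dots,\psi_k)$ consists of the vectors that are constant on each of $J_0\setminus J_1,\dots,J_{k-1}\setminus J_k,J_k$. We call these sets the \emph{cells of level $k$}.

If $p=1$, put $s=6/\lambda(n,L)$ and $x^*=e_1$. If $p=2$, first rescale each $\psi_t$ to unit Euclidean length, and put $s=1$ and $x^*=\sum_t\psi_t$. Define $\varphi_t$, $U_k$, $r$ and $y^*$ in the same way for the rows, using $m$ and $q$. In all cases,
\begin{equation}\label{eq:star}
\psi_t^\top x^*=\varphi_t^\top y^*=1\ \ (0\le t\le L),\qquad s\|x^*\|_p\le\frac6{\lambda_p(n,L)},\qquad r\|y^*\|_q\le\frac6{\lambda_q(m,L)}.
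\end{equation}
For $\sigma\in\{0,1\}$, set
\[
A^\sigma=\sum_{t=0}^{L-1}\varphi_t(\psi_t-\psi_{t+1})^\top+\sigma\varphi_L\psi_L^\top .
\]

\begin{lemma}\label{lem:pair}
The matrices $A^0$ and $A^1$ have the following properties.
\begin{itemize}[leftmargin=8mm]
\item[(a)] $A^0x^*=0$ and $(A^1)^\top y^*=\psi_0$.
\item[(b)] $\|A^\sigma\|_{p,q}\le4rs$.
\item[(c)] For $k<L$, $x\in W_k$ and $y\in U_k$,
\begin{equation}\label{eq:flag}
A^0x=A^1x\in U_{k+1},\qquad(A^0)^\top y=(A^1)^\top y\in W_{k+1}.
\end{equation}
\item[(d)] Suppose that the matrices of two LPs satisfy \eqref{eq:flag}, and that their round-$0$ colors agree and are constant on the cells of level $0$. Then for every $k\le L$ their round-$k$ colors agree vertex by vertex and are constant on the cells of level $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:star} and telescoping, and (c) follows from orthogonality. Part (d) is an induction on $k$. The indicator of a round-$k$ class lies in $W_k$ or $U_k$. By \eqref{eq:flag}, the sums that define the next colors agree in the two LPs and are constant on the cells of level $k+1$.

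For (b), let $\|x\|_p,\|y\|_q\le1$. Put $w_t=\psi_t^\top x$ and $v_t=\varphi_t^\top y$, with $w_{L+1}=v_{L+1}=0$. Then
\begin{equation}\label{eq:form}
y^\top A^\sigma x=\sum_{t<L}v_t(w_t-w_{t+1})+\sigma v_Lw_L .
\end{equation}
We always have $|v_t|\le r$, $|w_t|\le s$ and $|v_0|,|w_0|\le1$.

Suppose $p=1$. For $x=e_j$, the sequence $(w_t)$ consists of ones, then at most one entry in $[-s,0)$, and then zeros. By convexity, $\sum_{t=0}^L|w_t-w_{t+1}|\le1+2s\le3s$ on the whole $\ell_1$ ball. So \eqref{eq:form} is at most $3rs$.

If $p=2$ and $q=1$, summation by parts bounds \eqref{eq:form} by
\[
\max_t|w_t|\Big(|v_0|+\sum_{t=0}^L|v_t-v_{t+1}|\Big)\le1+3r\le4r.
\]
If $p=q=2$, the inequalities of Cauchy--Schwarz and Bessel bound it by $2$.
\end{proof}

Property \eqref{eq:flag} is preserved if we scale both matrices by the same factor or add the same multiple of $\one\one^\top$ to both.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i) and of the lower bound in Theorem~\ref{thm:norms}]
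Take free variables, $c=0$, equality constraints, and
\[
A=\frac{A^0-\varphi_0\psi_0^\top}{5rs},\qquad A'=\frac{A^1-\varphi_0\psi_0^\top}{5rs},\qquad b=-\frac{\varphi_0}{5rs}.
\]
By Lemma~\ref{lem:pair}, the round-$L$ colors agree and $\|A\|_{p,q},\|A'\|_{p,q}\le1$. Moreover $Ax^*=b$ and $(A')^\top y^*=0$. Thus $(y^*)^\top(A'x-b)=1/(5rs)$ for every $x$, and \eqref{eq:star} gives
\[
\|A'x-b\|_{q^*}\ge\frac1{5rs\|y^*\|_q}\ge\frac{\|x^*\|_p\,\lambda_q(m,L)\lambda_p(n,L)}{180}.
\]
If $\hat x$ is constant on the classes of round $L-1$, then $\hat x\in W_{L-1}$. Hence $A\hat x=A'\hat x$, and the same bound holds for $A\hat x-b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Take $p=q=1$ and $G^\sigma=A^\sigma/(4rs)$. By Lemma~\ref{lem:pair}(a), $A^0$ has a column of zeros and $A^1$ has a row of ones. Therefore $\val(G^0)\le0$ and $\val(G^1)\ge1/(4rs)\ge\gamma$. The two LPs \eqref{eq:game} have the same round-$L$ colors, so every GNN of depth $L$ returns the same output on both.

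Put $o_\sigma=3/(2+\val(G^\sigma))$, so that $\obj=-o_\sigma$. Then $o_0-o_1\ge\gamma/3$, which proves the claim for scalar outputs. Suppose that a common output $\hat x\ge0$ has violation and objective excess at most $\eta$ in both LPs. Then $\hat x/(1+\eta)$ is feasible for the second LP, so
\[
o_0-\eta\le\one^\top\hat x\le(1+\eta)o_1\le o_1+3\eta.
\]
Hence $\eta\ge\gamma/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Apply Lemma~\ref{lem:sizes} with $m'=\lfloor\sqrt m\rfloor$ and $n'=\lfloor\sqrt n\rfloor$. Carry out the construction with $p=q=1$ on exactly $m_0$ rows and $n_0$ columns, with $r=6/\lambda(m',L)$ and $s=6/\lambda(n',L)$. All the ratios are now integers, so $A^0$ and $A^1$ are integer matrices. Their entries are bounded by $a=\lceil4rs\rceil\le144L^2$. Put $D=2a$. The hypothesis $\min\{m,n\}\ge\max\{C,L^5\}$ ensures that
\[
L<\min\{m',n'\},\qquad D\le\sqrt{\min\{m,n\}},\qquad1/D\ge\gamma/C.
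\]

Replace each entry $A_{ij}^\sigma$ by a $D\times D$ circulant $0/1$ block with $A_{ij}^\sigma+a$ ones in every row and column. The new matrix has value $(\val(A^\sigma)+a)/D$. For one inequality, spread an optimal strategy uniformly within the blocks. For the other, average the rows within each block. Now append zero rows until there are $m$ rows, and then columns of ones until there are $n$ columns. Neither operation changes the value. We obtain $0/1$ games $B^0$ and $B^1$ whose values differ by at least $1/D$.

Replace each cell by the union of its blocks, and let the appended rows and the appended columns each form one more cell at every level. Define $U_k$ and $W_k$ from these cells. All blocks have constant row and column sums, so $B^0$ and $B^1$ satisfy \eqref{eq:flag}. By Lemma~\ref{lem:pair}(d), their round-$L$ colors agree.

Finally, consider a network with the more general updates. Suppose that its states in layer $k<L$ agree on the two games and are constant on the cells of level $k$. The multisets of all states then agree. The edge weights in \eqref{eq:game} take only two values. So the multiset of pairs seen by a vertex is determined by the number of ones that its row or column of $B^\sigma$ has in each cell of level $k$. By \eqref{eq:flag}, these numbers agree for the two games and are constant on the cells of level $k+1$. The same is therefore true of the states in layer $k+1$, and induction completes the proof.
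\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:game}]
The lower bound follows from the pair in Theorem~\ref{thm:lower}(ii). For the upper bound, apply Theorem~\ref{thm:gnn}(iii) to the compact set of all games, with $R=S=3$. Clip the output to $[-3,-1]$ and compose it with $v\mapsto-3/v-2$, which is $3$-Lipschitz there.

Now let $m=n$. Since $\rho(n,n,L)\le\log^2(e+n)/L^2$, depth $O(\log n/\sqrt\epsilon)$ suffices. Conversely, suppose that $1\le L\le\log n/(100\sqrt\epsilon)$. As $\epsilon\ge1/n$, we have $L\le n^{3/4}$, and so $\lambda(n,L)\ge\min\{1,25\sqrt\epsilon\}$. The error is then at least $\min\{1,625\epsilon\}/360>\epsilon$.
\end{proof}

\end{document}
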